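# DECIDING STABLE CONVERGENCE OF NEWTON-TYPE METHODS FOR POLYHEDRAL VARIATIONAL INEQUALITIES IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when Newton's method and the cubically convergent Taylor method for $0\in\varphi(z)+F(z)$ converge stably, that is, locally and with uniform estimates under all $C^1$-small perturbations of $\varphi$. For variational inequalities over polyhedra with rational first-order data, we prove that deciding this is PSPACE-complete. For homogeneous linear complementarity problems whose principal minors are all $\pm1$, so that the solution is semistable, it is PSPACE-complete even to decide whether the perturbed problems have nearby solutions. The proof turns a Boolean circuit into a complementarity problem which is stable exactly when the circuit computes an evasive function. We also show that, for a maximal monotone $F$ with a directionally differentiable resolvent, semistability yields cubic convergence for every smooth $\varphi$ if and only if the derivative of the resolvent is odd.

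2020 *Mathematics Subject Classification*: 49J53, 65K15, 90C33, 68Q17.
*Key words and phrases*: generalized equations, semistability, cubic convergence, complementarity, evasiveness, PSPACE.

## 1. Introduction

The starting point of this work is the paper of Burnet and Pietrus [2] on the inclusion
$$0\in\varphi(z)+F(z),\tag{1}$$
where $\varphi:\mathbb R^n\to\mathbb R^n$ and $F:\mathbb R^n\rightrightarrows\mathbb R^n$. If $F=N_K$ is the normal cone map of a closed convex set $K$, then (1) is a variational inequality. For $K=\mathbb R^n_+$ it is a complementarity problem.

The Taylor method of degree $p\ge1$ computes $z_{k+1}$ from
$$0\in\sum_{i=0}^p\frac1{i!}\varphi^{(i)}(z_k)(z_{k+1}-z_k)^i+F(z_{k+1}).\tag{2}$$
For $p=1$ this is Newton's method, and for $p=2$ it is the cubically convergent method of Geoffroy, Hilout and Pietrus [10]. The variant considered in [2] is
$$0\in\varphi(z_k)+\varphi'(z_k)(z_{k+1}-z_k)+M_k(z_{k+1}-z_k)^2+F(z_{k+1}),\tag{3}$$
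where we read $M_k$ as a bilinear map.

Under metric regularity, the methods of degree 1 and 2 are well defined and their convergence is stable under perturbations [6, 11]. For variational inequalities over polyhedra, however, metric regularity coincides with Robinson's strong regularity [20, 7], and so forces the perturbed solutions to be locally unique. Bonnans [1] obtained the rate of Newton's method under the much weaker assumption of semistability. He had to assume separately that the subproblems are solvable, a property he called hemistability.

Burnet and Pietrus extended the rate estimates to (3) and tried to remove the solvability assumption. Proposition 4 and Theorem 5 of [2] state that semistability gives metric regularity and a cubically convergent sequence as soon as $F(\bar z)$ has interior points. These two statements are false. Take $n=1$, $F=N_{\mathbb R_+}$ and $\varphi(z)=-z-z^3$. The solution $0$ is semistable and $F(0)=(-\infty,0]$, but $\varphi+F$ takes no positive value. For $z_k>0$, the quadratic model $-z-z^3+(z-z_k)^3$ is negative on $\mathbb R_+$, so there is no next iterate.

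The question of what must be added to semistability therefore remains. A nonzero topological index is sufficient for the existence of perturbed solutions [14]. Solvability of the linearized problem for all right-hand sides is not sufficient, since it can be lost under small perturbations [17, 3]. Algorithmic results for continuous perturbations of equations are given in [8]. One might hope for an exact test similar to the one for strong regularity, which for complementarity problems is the positivity of all principal minors and is coNP-complete [5].

Our main result, Theorem 9, determines the complexity of the question:

> *For each $p\ge1$, deciding stable convergence of* (2) *for a polyhedral variational inequality with rational first-order data is PSPACE-complete. Hardness already holds for semistable solutions of linear complementarity problems, and for the mere existence of solutions under $C^1$-small perturbations.*

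Section 2 contains the definitions. In Section 3 we reduce stable convergence to a finite recursion, without any nondegeneracy assumption. Section 4 identifies this recursion, for suitable matrices, with the decision tree game of a Boolean function, and proves the main theorem. In Section 5 we determine, among maximal monotone maps with a directionally differentiable resolvent, those for which the two statements of [2] hold for every $\varphi$.

## 2. Notation and preliminaries

We use the Euclidean norm on $\mathbb R^n$ and the maximum of the two norms on $\mathbb R^n\times\mathbb R^n$. We put $\pi(u,y)=y$ and write $\mathbb B(x,r)$ for closed balls. "Smooth" means $C^\infty$. Throughout, $\varphi$ is $C^1$ and $\bar z$ solves (1). We set
$$\|\psi\|_1=\max_{\mathbb B(\bar z,1)}(\|\psi\|+\|\psi'\|),\qquad L_p(\psi)=\max_{\mathbb B(\bar z,1)}\|\psi^{(p+1)}\|.$$

**Definition 1** ([1]). The solution $\bar z$ is *semistable* if there are $c_1,c_2>0$ such that $\|z-\bar z\|\le c_2\|y\|$ whenever $z\in\mathbb B(\bar z,c_1)$ and $y\in\varphi(z)+F(z)$.

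**Definition 2.** The solution $\bar z$ is *persistent* if for every $r>0$ there is $\varepsilon>0$ such that, for each smooth $\psi$ with $\|\psi-\varphi\|_1\le\varepsilon$, the inclusion $0\in\psi(z)+F(z)$ has a solution $z^*\in\mathbb B(\bar z,r)$.

**Definition 3.** The method of degree $p$ is *stably convergent* at $\bar z$ if Definition 2 holds with the following additional requirement on $z^*$, for some $\kappa>0$ independent of $r$ and $\psi$. Whenever $s=\|z_k-z^*\|$ satisfies $\kappa\max\{s,L_p(\psi)s^p\}\le1/2$, the subproblem (2) for $\psi$ has a solution with
$$\|z_{k+1}-z^*\|\le\kappa L_p(\psi)\|z_k-z^*\|^{p+1}.\tag{4}$$

The right-hand side of (4) is at most $s/2$, so the iteration can be continued and converges to $z^*$. The constant and the radius of convergence depend on $\psi$ only through $L_p(\psi)$. No uniqueness is required.

The map $F$ is *polyhedral* if its graph is a finite union of convex polyhedra. In that case the graph of
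$$u\mapsto\varphi(\bar z)+\varphi'(\bar z)u+F(\bar z+u)$$
coincides near the origin with a finite union $T$ of polyhedral cones. For any map $\psi$ put
$$h_\psi(u)=\varphi(\bar z)+\varphi'(\bar z)u-\psi(\bar z+u).$$
Then, for $(u,h_\psi(u))$ in a fixed neighborhood of the origin,
$$0\in\psi(\bar z+u)+F(\bar z+u)\iff(u,h_\psi(u))\in T.\tag{5}$$
If $F$ is the normal cone map of a polyhedron, then $T$ is the graph of $\varphi'(\bar z)+N_K$, where $K$ is the critical cone [7], and $\dim T=n$.

**Definition 4.** Let $T\subset\mathbb R^n\times\mathbb R^n$ be a finite union of polyhedral cones. Its *core* is the union of all sets $S\subset T$ such that $\pi|_S:S\to\mathbb R^n$ is an open map. The core is itself such a set.

Partition $T$ into finitely many relatively open polyhedral cones, called *cells*, so that the closure of each cell is a union of cells. Write $\sigma\prec\tau$ if $\sigma\subset\bar\tau\setminus\tau$; then $\dim\sigma<\dim\tau$. Near a point of $\sigma$, the only cells present are $\sigma$ and the cells $\tau\succ\sigma$. They coincide there with $\operatorname{span}\sigma$ and $\tau+\operatorname{span}\sigma$, respectively.

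There is $c\ge1$ such that each of these finitely many cones $C$ satisfies
$$0\ne y\in\pi(C)\ \Longrightarrow\ y=\pi b\ \text{ for some }b\in C\text{ with }\|b\|\le c\|y\|.\tag{6}$$
Indeed, Hoffman's error bound gives such a point in $\bar C$, and we may move it slightly towards any preimage of $y$ in $C$.

The core can be computed by descending induction on the dimension of the cells. A related localization of the covering problem for complementary cones appears in [13].

**Proposition 1.** *The core $S$ of $T$ is a union of cells. A cell $\sigma$ lies in $S$ if and only if*
$$\pi(\operatorname{span}\sigma)\ \cup\bigcup_{\tau\succ\sigma,\ \tau\subset S}\pi(\tau+\operatorname{span}\sigma)=\mathbb R^n.\tag{7}$$

*Proof.* Two points of the same cell have neighborhoods in $T$ which are translates of each other. Openness of $\pi$ on a set is preserved by translation and by passing to a relatively open subset. This gives the first assertion.

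Near $a\in\sigma$, the set $S\cup\sigma$ coincides with $a+C$, where $C$ is a cone whose projection is the left-hand side of (7). If $\sigma\subset S$, this projection is a neighborhood of $0$, hence all of $\mathbb R^n$. Conversely, (7) and (6) show that $\pi|_{S\cup\sigma}$ is open at the points of $\sigma$. It is also open at the points of $S$, so $\sigma\subset S$. ■

**Definition 5.** A Boolean function is *evasive* if every decision tree computing it has a branch which reads all the variables. A function of no variables is evasive.

We shall use three immediate consequences.

- An evasive function of at least one variable is nonconstant.
- Any prescribed set of variables of an evasive function can be given values so that the function of the remaining variables is evasive.
- A nonconstant, nonevasive function has at least two variables, and for one of them both restrictions are nonevasive.

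## 3. Convergence properties

The first lemma is a variant of the iteration of Graves [15]. The core need not be closed, so we keep track of a radius on which each step is possible.

**Lemma 2.** *If $0\in\operatorname{core}T$, there are $\varepsilon_0,\kappa_0>0$ with the following property. For each $\varepsilon_0$-Lipschitz map $h:\mathbb R^n\to\mathbb R^n$ there is $a^*=(u^*,h(u^*))\in T$ such that $\|a^*\|\le\kappa_0\|h(0)\|$ and such that, for each $\varepsilon_0$-Lipschitz map $g$, some point $a=(u,g(u))\in T$ satisfies*
$$\|a-a^*\|\le\kappa_0\|g(u^*)-h(u^*)\|.$$

*Proof.* Let $S$ be the core. Near each $a\in S$ it coincides with $a+S_a$ for a cone $S_a$ containing $0$. These cones form a finite family $\mathcal C$, which contains $S=S_0$. Each $C\in\mathcal C$ projects onto $\mathbb R^n$. Near any $b\in C$, the cone $C$ coincides with $b+C'$ for some $C'\in\mathcal C$: if $C=S_a$, take $C'=S_{a+tb}$ with $t>0$ small.

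For $C\in\mathcal C$ and $\|y\|\le1$, use (6) to choose $b\in C$ with $\pi b=y$ and $\|b\|\le c$. Then choose $d\in(0,1/2]$ such that
$$b+(C'\cap\mathbb B(0,2cd))\subset C\cap\mathbb B(0,2c).\tag{8}$$
For each $C$, retain finitely many triples $(y,b,d)$ such that the open balls with centers $y$ and radii $d/4$ cover the unit ball. Let $\delta$ be the smallest retained $d$, and put $\varepsilon_0=\delta/(8c)$.

Call a pair $(a,r)$ with $r>0$ *admissible* if $a+(C\cap\mathbb B(0,2cr))\subset T$ for some $C\in\mathcal C$. Every pair $(0,r)$ is admissible. Write $e_h(u,y)=h(u)-y$.

Suppose that $(a,r)$ is admissible with cone $C$ and that $\|e_h(a)\|\le r$. Choose a retained triple for $C$ with $\|e_h(a)/r-y\|<d/4$. By (8), the pair $(a+rb,rd)$ is admissible, and
$$\|e_h(a+rb)\|\le rd/4+\varepsilon_0cr\le rd/2.$$
We can thus repeat the step. Since $T$ is closed and the radii are at least halved each time, the points converge to a zero of $e_h$ in $T\cap\mathbb B(a,2cr)$.

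If $h(0)\ne0$, start from $(a_0,r_0)=(0,2\|h(0)\|)$. Let $(a_j,r_j)$, $j\ge0$, be the resulting pairs and $a^*$ the limit. For $j<0$ put $(a_j,r_j)=(0,2^{-j}r_0)$. If $h(0)=0$, take $a^*=0$ and $(a_j,r_j)=(0,2^{-j})$. In both cases $\|a^*\|\le4c\|h(0)\|$, all the pairs are admissible, and for all $j\in\mathbb Z$,
$$\delta\le r_{j+1}/r_j\le1/2,\qquad\|e_h(a_j)\|\le r_j/2,\qquad\|a_j-a^*\|\le2cr_j.$$

Now let $\mu=\|g(u^*)-h(u^*)\|$. We may assume $\mu>0$. Choose $j$ with $4\mu\le r_j\le4\mu/\delta$. Then
$$\|e_g(a_j)\|\le r_j/2+\mu+4c\varepsilon_0r_j\le r_j.$$
The same iteration, applied to $g$, gives a zero of $e_g$ in $T$ within $2cr_j$ of $a_j$, hence within $4cr_j$ of $a^*$. So $\kappa_0=16c/\delta$ works. ■

**Theorem 3.** *Let $F$ be polyhedral and $0\in\operatorname{core}T$. There are $\varepsilon,\rho,\kappa_0>0$ such that, for each $C^1$ map $\psi$ with $\|\psi-\varphi\|_1\le\varepsilon$, the inclusion $0\in\psi(z)+F(z)$ has a solution $z^*$ with the following properties.*

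(i) $\|z^*-\bar z\|\le\kappa_0\|\psi(\bar z)-\varphi(\bar z)\|$.

(ii) *Let $0<s\le\rho$, and let $P$ be a $C^1$ map with $\|P'-\psi'\|\le\varepsilon$ on $\mathbb B(z^*,s)$ and $\kappa_0\|P(z^*)-\psi(z^*)\|\le s$. Then $0\in P(z)+F(z)$ has a solution with $\|z-z^*\|\le\kappa_0\|P(z^*)-\psi(z^*)\|$.*

*Proof.* Choose $\rho\le1/2$ so that (5) is valid within distance $2\rho$ of the origin and $\|h_\varphi'\|\le\varepsilon_0/3$ on $\mathbb B(0,2\rho)$. Put $\varepsilon=\min\{\varepsilon_0/3,\rho/\kappa_0\}$.

Apply Lemma 2 to $h_\psi$ composed with the projection onto $\mathbb B(0,2\rho)$. We obtain $\|a^*\|\le\rho$, and $z^*=\bar z+u^*$ is a solution satisfying (i).

For (ii), let $g$ be $h_P$ composed with the projection onto $\mathbb B(u^*,s)$. This map is $\varepsilon_0$-Lipschitz. The point given by Lemma 2 lies within $s$ of $a^*$, so the projection is inactive there and (5) applies. ■

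**Corollary 4.** *Under the assumptions of Theorem 3, the method* (2) *is stably convergent for every $p$. Moreover, let $\psi$ and $z^*$ be as in that theorem, with $\psi$ of class $C^3$, and let the $M_k$ be bounded. Then from each $z_0$ close enough to $z^*$, the method* (3) *for $\psi$ generates a sequence converging to $z^*$ with*
$$\|z_{k+1}-z^*\|\le\kappa_0\Big(\|M_k-\tfrac12\psi''(z_k)\|+\tfrac16L_2(\psi)\|z_k-z^*\|\Big)\|z_k-z^*\|^2.$$

*Proof.* Let $s=\|z_k-z^*\|$; the case $s=0$ is trivial. The Taylor polynomial $P$ of degree $p$ of $\psi$ at $z_k$ satisfies $\|P'-\psi'\|\le2L_p(\psi)s^p$ on $\mathbb B(z^*,s)$, and
$$\|P(z^*)-\psi(z^*)\|\le L_p(\psi)s^{p+1}/(p+1)!.$$
So Definition 3 holds with $\kappa=\max\{\kappa_0,1/\varepsilon,1/\rho\}$.

For (3), add $(M_k-\frac12\psi''(z_k))(\cdot-z_k)^2$ to the Taylor polynomial of degree 2. The hypotheses of Theorem 3(ii) hold for small $s$. This gives the estimate, whose right-hand side is then at most $s/2$. ■

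We turn to the converse.

**Lemma 5.** *Let $T$ be a finite union of polyhedral cones on which $\pi$ has finite fibers, and suppose $0\notin\operatorname{core}T$. Then there are smooth compactly supported maps $h$, arbitrarily small in any given $C^m$ norm, whose graphs miss $T$.*

*Proof.* The map $\pi$ is injective on the span of each cell. Hence $\dim T\le n$, and $\|u\|\le c'\|y\|$ on $T$ for some $c'$.

Say that a smooth compactly supported $h$ has *level* $k$ if, for every point $(u,h(u))\in T$, the map $h$ is constant near $u$ and the point lies in a cell of dimension at least $k$ outside the core. These points are isolated and form a compact set, so they are finite in number. The zero map has level $0$.

Let $h$ have level $k$, and let its graph meet $T$ at the points $a_i=(u_i,h(u_i))\in\sigma_i$. By Proposition 1, there is $y_i$ outside the left-hand side of (7) for $\sigma_i$. Choose cutoff functions $\chi_i$ with disjoint compact supports, equal to $1$ near $u_i$, and put
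$$h_t=h+t\sum_i\chi_iy_i.$$
By compactness, for small $t>0$ each point $a$ at which the graph of $h_t$ meets $T$ is close to some $a_i$. There $h_t$ is locally constant and $\pi(a-a_i)=ty_i$. By the choice of $y_i$, the cell of $a$ is some $\tau\succ\sigma_i$ outside the core. So $h_t$ has level $k+1$.

After $n+1$ arbitrarily small modifications we reach level $n+1$, and then the graph misses $T$. ■

**Theorem 6.** *Let $F$ be polyhedral with $\dim T\le n$, and let $p\ge1$. The method of degree $p$ is stably convergent at $\bar z$ if and only if $0\in\operatorname{core}T$. If $\pi$ has finite fibers on $T$, these conditions are also equivalent to the persistence of $\bar z$.*

*Proof.* Stable convergence implies persistence. In view of Corollary 4, it remains to treat the case $0\notin\operatorname{core}T$.

If the fibers are finite, put $T^\circ=T$. Otherwise let $T^\circ$ be the union of the closures of the cells whose projection has dimension $n$. In both cases $\pi$ has finite fibers on $T^\circ$, and $0\notin\operatorname{core}T^\circ$. Choose $c'\ge1$ with $\|u\|\le c'\|y\|$ on $T^\circ$.

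*Step 1.* Given $0<\eta<1/(2c')$, choose $r\le1/2$ so that (5) is valid within distance $2r$ of the origin and $\|h_\varphi'\|\le\eta/2$ on $\mathbb B(0,2r)$. We claim that there are smooth $\psi$, arbitrarily close to $\varphi$ in $\|\cdot\|_1$, such that
$$\|h_\psi'\|\le\eta\ \text{ on }\mathbb B(0,2r),\qquad(u,h_\psi(u))\in\mathbb B(0,r)\setminus T^\circ\ \text{ for }\|u\|\le r.\tag{9}$$

Since $h_\varphi(0)=0$ and $h'_\varphi(0)=0$, we can approximate $h_\varphi$ in $C^1$ by a smooth map $h_1$ vanishing on some ball $\mathbb B(0,r')$. Put $h_\psi=h_1+h$, where $h$ is given by Lemma 5 for $T^\circ$. If both modifications are small, the bounds in (9) hold and $2c'\|h(0)\|\le r'$. A point $(u,h_\psi(u))\in T^\circ$ with $\|u\|\le r$ would satisfy $\|u\|\le c'\|h(0)\|+\|u\|/2$, so $\|u\|\le r'$. It would then lie on the graph of $h$, which is impossible. This proves the claim.

If $T^\circ=T$, then (9) and (5) show that $\bar z$ is not persistent, and we are done.

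*Step 2.* In the remaining case, suppose that the method is stably convergent with constant $\kappa$. The set $\pi(T\setminus T^\circ)$ lies in a union of linear hyperplanes $H_1,\dots,H_m$. Fix a unit vector $v$ at distance at least $\theta>0$ from each of them. Put
$$\beta_\alpha(t)=\sum_{i=0}^p\frac{(-t)^i}{i!}\sin^{(i)}(\alpha+t)-\sin\alpha.$$
Its derivative is $(-t)^p\sin^{(p+1)}(\alpha+t)/p!$, so it is not constant on $[0,1]$. By continuity and periodicity in $\alpha$, the intervals $\beta_\alpha([0,1])$ all have length at least some $\lambda>0$.

Apply Step 1 with $\eta<\theta\lambda/(4\kappa m)$. Take $\psi$ satisfying (9) with $\|\psi-\varphi\|_1<\varepsilon$, where $\varepsilon$ corresponds to $r$ in Definition 3. Define $\psi_\omega$ by
$$h_{\psi_\omega}(u)=h_\psi(u)+\omega^{-3/2}\sin(\omega\langle e_1,u\rangle)\,v,$$
and let $\omega\to\infty$. Then $\|\psi_\omega-\psi\|_1\to0$ and eventually $L_p(\psi_\omega)\le2\omega^{p-1/2}$. Let $\bar z+u^*$ be the solution provided by Definition 3 for $\psi_\omega$, and put $\alpha=\omega\langle e_1,u^*\rangle$. Choose $t_0,\dots,t_m\in[0,1]$ so that the numbers $\beta_\alpha(t_j)$ are pairwise at least $\lambda/m$ apart.

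For large $\omega$, the points $\bar z+u^*+t_je_1/\omega$ satisfy the condition on $z_k$ in Definition 3. Let $g_j$ be the Taylor polynomial of degree $p$ of $h_{\psi_\omega}$ at $u^*+t_je_1/\omega$. By (4), the corresponding subproblem has a solution $\bar z+u_j$ with $\|u_j-u^*\|\le2\kappa\omega^{-3/2}$.

Taylor's formula gives $\|g_j'\|\le\eta+o(1)$ on $\mathbb B(u^*,1/\omega)$, and
$$g_j(u^*)=h_{\psi_\omega}(u^*)+\omega^{-3/2}\beta_\alpha(t_j)v+O(\omega^{-2}).$$
Therefore
$$\big\|g_j(u_j)-h_{\psi_\omega}(u^*)-\omega^{-3/2}\beta_\alpha(t_j)v\big\|\le(2\kappa\eta+o(1))\,\omega^{-3/2}.\tag{10}$$

The points $(u_j,g_j(u_j))$ are within $o(1)$ of the compact graph in (9). By (5), they lie in $T\setminus T^\circ$ for large $\omega$. Two of the $m+1$ vectors $g_j(u_j)$ thus belong to the same hyperplane $H_i$. Subtracting the corresponding expressions in (10) gives $\theta\lambda/m\le4\kappa\eta+o(1)$, contrary to the choice of $\eta$. ■

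## 4. Semistability and evasiveness

For $F=N_{\mathbb R^n_+}$, $\varphi(z)=Az$ and $\bar z=0$, the cone $T$ is
$$T_A=\{(w^+,Aw^+-w^-);\ w\in\mathbb R^n\},$$
where $w^\pm$ are the positive and negative parts of $w$. This parametrization is a homeomorphism. The determinants of $w\mapsto Aw^+-w^-$ on the orthants are the principal minors of $A$. If none of them vanishes, then $\pi$ has finite fibers on $T_A$ and the solution $0$ is semistable.

The next proposition is the central construction. Its first step is the usual conversion of a piecewise linear circuit into a complementarity problem (cf. [16]).

**Proposition 7.** *From a circuit computing $f:\{-1,1\}^m\to\{-1,1\}$, $m\ge2$, one can construct in polynomial time an integer matrix $A$, all of whose principal minors are $\pm1$, such that $0\in\operatorname{core}T_A$ if and only if $f$ is evasive.*

*Proof. Step 1: the matrix.* We may assume that the circuit consists of $N$ NAND gates, the last being the output, and that $1$ means true. For $x\in\mathbb R^m$ and $b\in\mathbb R^N$, put $v_i=x_i$ for $i\le m$. If the $j$th gate has inputs numbered $k,l<m+j$, put
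$$v_{m+j}=\max\{-v_k,\ b_j-v_l\}.$$
Let $g_b(x)=v_{m+N}$. This function is continuous and positively homogeneous in $(x,b)$. Induction on the gates gives two properties.

(a) If no coordinate of $x$ is zero, then $g_0(x)$ is nonzero and has sign $f(\operatorname{sign}x)$.

(b) For all $x,b$ and $\nu\in\{-1,1\}^m$, the function $t\mapsto g_b(x+t\nu)$ is piecewise affine with slopes $\pm1$.

With $n=m+N$, define $G:\mathbb R^n\to\mathbb R^n$ by
$$G(x,b)=(R(x),g_b(x),b),\qquad R(x)=(|x_1|-|x_m|,\dots,|x_{m-1}|-|x_m|).$$

Put $\xi_j=v_k-v_l+b_j$, so that $v_{m+j}=\xi_j^+-v_k$. The change of variables $(x,b)\mapsto w=(x,\xi)$ is a homeomorphism. In the new variables $G=Bw^+-Cw^-$, where the integer matrices $B,C$ are computable in polynomial time.

On an orthant of $w$, the change of variables is linear and unitriangular, and $g_b(x)$ is some $\pm x_i$ plus a linear form in $b$. It follows that $G$ has determinant $\pm1$ on every orthant. In particular $\det C=\pm1$, and $A=C^{-1}B$ is an integer matrix with principal minors $\pm1$. Since $Aw^+-w^-=C^{-1}G$, we have $0\in\operatorname{core}T_A$ exactly when $G$ is open on some set containing the origin.

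*Step 2: suppose that $f$ is evasive.* Let $I(x)=\{i;\ x_i=0\}$. When $I(x)\neq\emptyset$, define a Boolean function of the variables $\nu_i$, $i\in I(x)$, by
$$f_{x,b}(\nu)=\frac{d}{dt}\Big|_{t=0^+}g_b(x+t\nu),\qquad\text{where }\nu_i=\operatorname{sign}x_i\text{ for }i\notin I(x).$$
Let $S$ consist of the points $(x,b)$ of the following two kinds.

1. $I(x)=\emptyset$ and $t\mapsto g_b(x+t\operatorname{sign}x)$ is strictly monotone near $0$.
2. $I(x)\ne\emptyset$ and $f_{x,b}$ is evasive.

Since $f_{0,0}=f$, the origin lies in $S$. We show that $G|_S$ is open. Note that a function as in (b) which takes both signs on an interval has an interior zero near which it is strictly monotone.

Fix $(x,b)\in S$ and a small $t_0>0$. Let $(y',c',b')$ be sufficiently close to $G(x,b)$.

Suppose that $(x,b)$ is of the first kind. Choose $x'$ close to $x$ with $R(x')=y'$. On the segment $x'+[-t_0,t_0]\operatorname{sign}x$ the map $R$ is constant, and $g_{b'}-c'$ has opposite signs at the endpoints. So the segment provides a preimage of $(y',c',b')$ of the first kind.

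Suppose that $(x,b)$ is of the second kind. There is a unique $\rho\in\mathbb R^m_+$ with $R(\rho)=y'$ and $\min_i\rho_i=0$. It depends continuously on $y'$, so it is close to $(|x_i|)_i$. Hence $I(\rho)$ is a nonempty subset of $I(x)$.

Choose signs for the variables in $I(x)\setminus I(\rho)$ so that the resulting restriction $\tilde f$ of $f_{x,b}$ is evasive. Let $x'$ have absolute values $\rho_i$, these signs on $I(x)\setminus I(\rho)$, and the signs of $x$ outside $I(x)$. Then $x'$ is close to $x$.

For each $\nu$ agreeing with the nonzero signs of $x'$, the map $R$ equals $y'$ on the ray $x'+\mathbb R_+\nu$. Put
$$\gamma_\nu(t)=g_{b'}(x'+t\nu)-c'.$$
By continuity, $\gamma_\nu(t_0)$ has sign $\tilde f(\nu)$. If some $\gamma_\nu$ takes both signs on $[0,t_0]$, we obtain a preimage of the first kind.

Otherwise $\tilde f(\nu)\gamma_\nu\ge0$ on $[0,t_0]$ for all these $\nu$. As $\tilde f$ is nonconstant, the common value $\gamma_\nu(0)$ is zero. By (b), the initial slope of $\gamma_\nu$ is then $\tilde f(\nu)$. Thus $f_{x',b'}=\tilde f$, and $(x',b')$ is a preimage of the second kind.

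Since $t_0$ can be arbitrarily small, $G|_S$ is open.

*Step 3: suppose that $f$ is not evasive.* Let $G$ be open on a set $S$. Denote by $f_x$ the restriction of $f$ obtained by fixing $\nu_i=\operatorname{sign}x_i$ for $i\notin I(x)$. We prove by induction on $|I(x)|\ge1$ that
$$g_0(x)=0\text{ and }f_x\text{ nonevasive}\ \Longrightarrow\ (x,0)\notin S.$$
The case $x=0$ then finishes the proof.

If $f_x$ is constant, then by (a) and continuity $g_0$ does not take both signs near $x$. So $G$ is not open at $(x,0)$.

Otherwise $|I(x)|\ge2$, and there is $i\in I(x)$ for which both restrictions of $f_x$ are nonevasive. For small $\delta>0$, consider a preimage $(x',0)$ of $(R(x+\delta e_i),0,0)$ near $(x,0)$. The absolute values of the coordinates of $x'$ differ from those of $x+\delta e_i$ by a common number $t$. Since $x+\delta e_i$ has a zero coordinate, $t\ge0$. Since $g_0(x')=0$, property (a) excludes $t>0$. Hence $x'=x\pm\delta e_i$, and $(x',0)\notin S$ by the induction hypothesis. Letting $\delta\to0$, openness gives $(x,0)\notin S$. ■

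**Remark.** The two classical solvability conditions also have Boolean meanings for these matrices.

If $f$ depends on all its variables, then $G$ is onto. Indeed, for any right-hand side, two of the rays $x'+\mathbb R_+\nu$ have a common origin and opposite signs of $g_{b'}$ at infinity. The nonevasive function "if $\nu_1$ then $\nu_2$ else $\nu_3$" therefore gives a semistable solution which is not persistent, although the linear problem is solvable for every right-hand side.

At a preimage of a generic point, the Jacobian determinant of $G$ is $\nu_1\cdots\nu_m\gamma_\nu'(t)$. The slopes at the zeros of $\gamma_\nu$ add up to $(f(\nu)-\operatorname{sign}\gamma_\nu(0))/2$, and the second terms cancel between rays with a common origin. Hence
$$\deg G=\tfrac12\sum_\nu f(\nu)\,\nu_1\cdots\nu_m.$$
The condition of nonzero index is thus the parity condition for evasiveness of Rivest and Vuillemin [19]. The function "not all equal" of three variables is evasive and gives index zero. So a nonzero index is not necessary for stable convergence.

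Loff and Milovanov [18] proved that computing the decision tree complexity of a circuit is PSPACE-hard. We need the case of full depth, and include a proof for completeness.

**Lemma 8.** *Deciding whether a given circuit computes an evasive function is PSPACE-hard.*

*Proof.* Here bits are $0$ and $1$. We reduce from the PSPACE-complete problem [22] of evaluating a quantified Boolean formula
$$\forall\alpha_1\exists\beta_1\cdots\forall\alpha_k\exists\beta_k\ \Theta(\alpha,\beta).\tag{11}$$

Put $r=k+2$. A *block* is a string $x$ of bits indexed by $\mathbb Z/(2r+1)\mathbb Z$. It has *type* $i$ if
$$(x_{i+1},\dots,x_{i+r+2})=(1,0,\dots,0,1).$$
In that case $x_i$ is its *idle bit* and $x_{i+r+3},\dots,x_{i+2r}$ are its $k$ *data bits*.

Two distinct types can be written as $i$ and $j=i+d$ with $1\le d\le r$. They prescribe opposite values at the two distinct positions $j+1$ and $i+r+2$. So a block has at most one type, and changing one bit never turns one type into another.

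Let $\operatorname{par}(x)$ be the sum modulo 2 of the bits of $x$, omitting the idle bit if $x$ has a type. If $x$ has a type and its idle bit is $0$, then changing any other bit changes $\operatorname{par}(x)$.

Our variables are $k$ blocks $x^1,\dots,x^k$ and one more bit $u$. If some block has no type, put $\Psi=0$. Otherwise put $\Psi=\Theta(\alpha,\beta)$, where:

- $\alpha_l=0$ if $x^l$ has type $0$, and $\alpha_l=1$ otherwise;
- $\beta_l$ is the sum modulo 2 of the $l$th data bits of $x^1,\dots,x^l$.

A circuit for
$$f=\operatorname{par}(x^1)+\dots+\operatorname{par}(x^k)+u\Psi\pmod2$$
can be built in polynomial time. Changing the idle bit of a block that has a type does not change $f$.

*Suppose that* (11) *is true.* We answer the queries of a decision tree as follows. If $x^l_i$ is the first bit read in its block, we answer $0$ and commit that block to type $i$. The bits prescribed by the type are answered accordingly. The bit $u$ and the data bits are answered by $0$, with one exception. When the last of the bits making up $\beta_l$ is read, $\alpha_1,\dots,\alpha_l$ are already fixed, and we answer so that $\beta_l$ follows a winning existential strategy in (11).

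If the tree stops early, continue this procedure through the remaining variables. If the last variable read is $u$, changing it changes $f$, because $\Psi=1$. Otherwise $u=0$ and the last variable is not idle, so again changing it changes $f$. Thus a correct tree cannot stop early, and $f$ is evasive.

*Suppose that* (11) *is false.* We read the blocks in order. On reaching $x^l$ we know $\beta_1,\dots,\beta_{l-1}$, and a winning universal strategy prescribes a value $a\in\{0,1\}$ for $\alpha_l$. We first read $x^l_a$. Then, as long as possible, we read an unread bit $x^l_j$ such that type $j$ has already been excluded for this block.

Let $U$ be the set of positions left unread. Suppose that it contains $i$ and $j=i+d$ with $1\le d\le r$. Both types are still possible and they disagree at $j+1$, so $j+1\in U$. Repeating the argument with $j,j+1$, and so on, shows that $U$ contains every position. This contradicts $a\notin U$. Hence $|U|\le1$.

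If $U=\{j\}$, the block has type $j$ and the unread bit is idle. We read all the other variables and stop.

If $U=\emptyset$, the block has type $a$ or no type. In the first case we go on to the next block. If we meet a block with no type, or finish all the blocks, then $\Psi=0$, and we read everything except $u$.

In every case one variable stays unread. So $f$ is not evasive. ■

**Theorem 9** (PSPACE-completeness). *Fix $p\ge1$.*

(i) *Given rational matrices $A$ and $E$, with $K=\{z;\ Ez\le0\}$, it is PSPACE-complete to decide whether the method of degree $p$ is stably convergent at the solution $0$ of $0\in Az+N_K(z)$.*

(ii) *The problem remains PSPACE-complete when $K=\mathbb R^n_+$ and $A$ is promised to be an integer matrix with all principal minors $\pm1$. On this class the solution is semistable, and deciding its persistence is also PSPACE-complete.*

By Theorem 6, part (i) covers every $C^1$ variational inequality over a polyhedron whose Jacobian and critical cone at $\bar z$ are given by rational data.

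*Proof.* On the class in (ii), Theorem 6 shows that both properties are equivalent to $0\in\operatorname{core}T_A$. All the hardness statements therefore follow from Lemma 8 and Proposition 7.

It remains to decide in polynomial space whether $0\in\operatorname{core}T$ in case (i). As cells we take the sets
$$\{(z,Az+v);\ z\in\operatorname{ri}K_1,\ v\in\operatorname{ri}K_2\},$$
where $K_1$ is a face of $K$, $K_2$ is a face of its polar, and $K_1\perp K_2$. Each cell is named by two sets of rows of $E$. Linear programming decides whether a name is valid, whether $\sigma\prec\tau$, and whether a rational vector belongs to one of the cones in (7).

Each cone in (7) is described by homogeneous equations and strict inequalities with coefficients of polynomial size [21, §10.2]. A vector outside their union violates one constraint of each. It therefore satisfies a system of homogeneous weak and strict inequalities with coefficients of polynomial size, all of whose solutions lie outside the union. Such a system has a rational solution of polynomial size, whatever the number of inequalities [21, Chapter 10].

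So we can test (7) by running through all rational vectors up to this size and, for each of them, through all cells $\tau\succ\sigma$. Whether $\tau$ lies in the core is decided recursively. Each call uses polynomial space. The dimension of the cell increases at each call, so the depth is at most $n+1$. We apply this procedure to the cell containing $0$. ■

**Corollary 10.** *Consider any property which, on the class in Theorem 9*(ii)*, follows from stable convergence and implies persistence. Unless the polynomial hierarchy equals PSPACE, it cannot be expressed by a fixed number of alternating quantifiers over objects of polynomial size (index sets, faces, rational vectors) followed by a polynomial-time test.*

*Proof.* On that class the property coincides with persistence, and such an expression would place a PSPACE-hard problem in the polynomial hierarchy. ■

## 5. When semistability suffices

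We finally return to the two statements of [2], and ask for which $F$ nothing has to be added to semistability.

Let $F$ be maximal monotone and $\bar v\in F(\bar z)$. The resolvent $J=(I+F)^{-1}$ is nonexpansive and maps $\bar w=\bar z+\bar v$ to $\bar z$. We assume that it has a directional derivative $D=J'(\bar w;\cdot)$, as is the case for every semialgebraic $F$. Let $\mathcal S$ be the set of smooth $\varphi$ with $\varphi(\bar z)=-\bar v$ for which $\bar z$ is semistable.

The sufficiency of oddness below is the classical argument behind the nonlinear Fredholm alternative [9]. For the equivalence of regularity properties under strict differentiability, see [12]. The point of the theorem is that both conditions are also necessary.

**Theorem 11.** *Under these assumptions the following are equivalent:*

(i) $D(-d)=-D(d)$ *for all $d$;*

(ii) *$\bar z$ is persistent for every $\varphi\in\mathcal S$;*

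(iii) *for every $\varphi\in\mathcal S$ there is $C$ such that, for all $z_k$ near $\bar z$, the subproblem* (2) *with $p=2$ has a solution with $\|z_{k+1}-\bar z\|\le C\|z_k-\bar z\|^3$.*

*Moreover, $\varphi+F$ is metrically regular around $(\bar z,0)$ for every $\varphi\in\mathcal S$ if and only if $J$ is strictly differentiable at $\bar w$.*

*Proof.* Put $\Phi_\varphi(w)=\varphi(J(w))+w-J(w)$. The map $w\mapsto(J(w),\Phi_\varphi(w))$ is a locally bi-Lipschitz parametrization of the graph of $\varphi+F$, with inverse $(z,y)\mapsto z+y-\varphi(z)$. Since $J$ is Lipschitz,
$$\Phi_\varphi(\bar w+x)=H(x)+o(\|x\|),\qquad H(x)=x+(\varphi'(\bar z)-I)D(x).\tag{12}$$
Thus $\bar z$ is semistable exactly when $H$ vanishes only at $0$.

Assume (i) and let $\varphi\in\mathcal S$. Then $H$ is odd and $\|H(x)\|\ge2\gamma\|x\|$ for some $\gamma>0$. Let $t>0$ be small, and let $P$ be continuous with $\|P-\varphi\|<\gamma t$ on $\mathbb B(\bar z,t)$. By (12), $\|\Phi_P(\bar w+x)-H(x)\|<\|H(x)\|$ for $\|x\|=t$. Borsuk's theorem and homotopy invariance of the degree give a zero of $\Phi_P$ in $\mathbb B(\bar w,t)$. Hence $0\in P(z)+F(z)$ has a solution in $\mathbb B(\bar z,t)$.

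This proves (ii). For (iii), take for $P$ the Taylor polynomial at $z_k\neq\bar z$, and $t=C\|z_k-\bar z\|^3$ with $C>2L_2(\varphi)/\gamma$.

For the converses, note that if $a\ne b$ are vectors, there is a linear form $\ell$ such that $1$ lies strictly between $\ell(a)$ and $\ell(b)$. For a vector $d\ne0$ and a linear form $\ell$, put
$$\varphi_0(z)=-\bar v+(z-\bar z)-\ell(z-\bar z)\,d.\tag{13}$$
Then $H(x)=x-\ell(D(x))d$, so $H(x)\in\mathbb Rd$ only if $x\in\mathbb Rd$.

Suppose that $a=D(d)$ differs from $b=-D(-d)$, and choose $\ell$ as above. We have $H(td)=t(1-\ell(a))d$ for $t\ge0$ and $H(td)=t(1-\ell(b))d$ for $t\le0$. So $\varphi_0\in\mathcal S$, and one of the vectors $\pm d$, say $e$, is not a value of $H$.

There is then a neighborhood $V$ of $\bar z$ such that
$$\lambda e\notin(\varphi_0+F)(V)\quad\text{for all small }\lambda>0.\tag{14}$$
Otherwise, by semistability and (12), a limit of rescaled solutions would solve $H(x)=e$. Thus (ii) fails.

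The map $\varphi(z)=\varphi_0(z)+\langle e_1,z-\bar z\rangle^3e$ also belongs to $\mathcal S$. At $z_k=\bar z-se_1$, with $s>0$, its subproblem of degree 2 reads
$$\big((t+s)^3-t^3\big)e\in\varphi_0(z)+F(z),\qquad t=\langle e_1,z-\bar z\rangle.$$
By (14), for small $s$ this has no solution in a fixed neighborhood of $\bar z$. Thus (iii) fails.

We now prove the last assertion. If $J$ is strictly differentiable at $\bar w$ and $\varphi\in\mathcal S$, then $\Phi_\varphi$ has an invertible strict derivative at $\bar w$. The inverse function theorem gives metric regularity.

Conversely, assume metric regularity for all $\varphi\in\mathcal S$. Then (14) cannot occur, so $D$ is odd. Let $Q=\lim J'(w_j)$, where $w_j\to\bar w$ are points of differentiability, and suppose that $Qd\ne D(d)$ for some $d$. Choose $\ell$ with $1$ strictly between $\ell(D(d))$ and $\ell(Qd)$. The map (13) belongs to $\mathcal S$, so $\Phi_{\varphi_0}$ is open near $\bar w$. We have
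$$\Phi_{\varphi_0}(w+td)=w-\bar w+\phi_w(t)d,\qquad\phi_w(t)=t-\ell(J(w+td)-\bar z).$$
Distinct lines parallel to $d$ are mapped into distinct lines. Hence, for $w$ near $\bar w$, the function $\phi_w$ is open on a fixed interval around $0$, and so is strictly monotone there. By continuity, the direction of monotonicity is the same for all $w$ near $\bar w$.

But $\phi_{\bar w}'(0)=1-\ell(D(d))$ and $\lim\phi_{w_j}'(0)=1-\ell(Qd)$ have opposite signs, a contradiction. So every such limit $Q$ equals $D$. The generalized Jacobian of $J$ at $\bar w$ is therefore a singleton, and $J$ is strictly differentiable there [4]. ■

For the normal cone map of a polyhedron, $D$ is the projection onto the critical cone, which is odd exactly when that cone is a subspace. The two conditions in Theorem 11 differ in general. For $F=\nabla(\frac12\|\cdot\|_4^2)$, with $\|\cdot\|_4$ the $\ell^4$ norm on $\mathbb R^2$, the resolvent is odd, positively homogeneous and nonlinear. At the origin, semistability then always gives cubic convergence, but does not always give metric regularity.
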